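# Degree-Bounded Vertex-Connectivity Network Design Has No $n^{1/2-\epsilon}$-Approximation Unless NP ⊆ BPP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We prove a polynomial lower bound for vertex-connectivity network design with degree constraints. In the DEGREE-BOUNDED SUBSET $k$-CONNECTIVITY problem, we seek a subgraph in which every two terminals are $k$-vertex-connected and every vertex $v$ has degree at most $B_v$. Lau, Naor, Salavatipour and Singh showed that the degrees cannot be approximated within $2^{\log^{1-\epsilon} n}$ unless NP has quasi-polynomial time algorithms.

Assuming NP ⊄ BPP, we raise this factor to $n^{1/2-\epsilon}$, even when all costs are zero. More precisely, if some solution has degree at most $\sqrt n$ at every constrained vertex, it is hard to find one of degree at most $n^{1-\epsilon}$ at these vertices. For instances whose bounds are all at least $\sqrt n$, this is tight: returning the entire input graph is optimal up to a factor $n^{\epsilon}$. The hard instances have $k=\Theta(n)$ and non-uniform bounds.

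The proof does not use the PCP theorem. Its main ingredient is a square-root bound on how many words from a fixed set can pass through a narrow part of a random permutation automaton.

**Categories and Subject Descriptors:** F.2.2; G.2.2.

**Keywords:** Hardness of approximation, vertex connectivity, degree bounds, random automata.

## 1. INTRODUCTION

A network design problem with degree constraints asks for a subgraph that meets given connectivity requirements without overloading any vertex. Deciding feasibility is already NP-hard, so algorithms are allowed to exceed the bounds. On a feasible instance, an $(\alpha,f(B_v))$-approximation returns a subgraph of cost at most $\alpha$ times the optimum in which each vertex $v$ has degree at most $f(B_v)$.

Lau, Naor, Salavatipour and Singh [14] showed that the type of connectivity is decisive. They gave a $(2,2B_v+3)$-approximation for edge connectivity, and for element connectivity with bounds on terminals. For vertex connectivity they ruled out an $(\infty,2^{\log^{1-\epsilon}n}B_v)$-approximation. This leaves room for an algorithm with degree violation $n^{0.01}$, or even $n^{o(1)}$.

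We exclude such algorithms, assuming NP ⊄ BPP. When all degree bounds are at least $\sqrt n$, we determine the exact exponent of the best possible violation.

### 1.1 Previous Work

Kortsarz, Krauthgamer and Lee [11] proved hardness $2^{\log^{1-\epsilon}n}$ for minimum cost vertex-connectivity network design, assuming NP ⊄ DTIME$(n^{\mathrm{polylog}\,n})$. Lau et al. [14, Theorems 1.4 and 2.10] adapted that construction to degree bounds. To our knowledge, theirs is still the best published lower bound on the degree violation in terms of $n$.

For the cost version, lower bounds of the form $k^{c}$ were given by Chakraborty, Chuzhoy and Khanna [6]. The exponent was improved by Laekhanukit [12] and by Minzer and Zheng [15]. These results do not give a factor polynomial in $n$.

On the algorithmic side, Fukunaga, Nutov and Ravi [8] and Ene and Vakilian [7] extended iterative rounding to vertex connectivity. If $k$ is the largest requirement, both cost and degrees can be approximated within $O(k^3\log n)$ [7]. Polynomial hardness therefore requires $k$ to be polynomial in $n$.

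Our reduction obtains its gap from list decoding, an idea used by Umans [16] for monotone minimization problems. Reductions that avoid the PCP theorem have recently given superpolylogarithmic hardness for DIRECTED STEINER TREE; see Belgi and Nutov [4] and the concurrent work discussed there.

### 1.2 New Results

A terminal set $T$ is *$k$-connected* in a graph if every two terminals are joined by $k$ internally vertex-disjoint paths.

**THEOREM 1.1.** *For every $\epsilon>0$ there is a randomized polynomial time reduction that maps a 3-CNF formula $\varphi$ to a simple undirected $n$-vertex graph $G$, disjoint vertex sets $T$ and $U$, and an integer $k=\Theta(n)$, such that the following holds with probability at least $2/3$.*

*(a) If $\varphi$ is satisfiable, then $T$ is $k$-connected in some subgraph of $G$ in which every vertex of $U$ has degree at most $\sqrt n$.*

*(b) If $\varphi$ is unsatisfiable, then every subgraph in which $T$ is $k$-connected has a vertex of $U$ of degree greater than $n^{1-\epsilon}$.*

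**COROLLARY 1.2.** *Fix $\beta\in[1/2,1)$, and consider* DEGREE-BOUNDED SUBSET $k$-CONNECTIVITY *with zero costs and $B_v\ge n^\beta$ for all $v$. Returning $G$ is an $(\infty,n^{1-\beta}B_v)$-approximation. Unless* NP ⊆ BPP, *there is no polynomial time $(\infty,n^{1-\beta-\epsilon}B_v)$-approximation for any $\epsilon>0$.*

To see the lower bound, apply Theorem 1.1 with $\epsilon/2$, and set $B_v=\lceil n^\beta\rceil$ on $U$ and $B_v=n$ elsewhere. The case $\beta=1/2$ gives hardness $n^{1/2-\epsilon}$ for unrestricted bounds, and hence for general vertex-connectivity requirements.

The same instances give a lower bound for costs.

**THEOREM 1.3.** *Unless* NP ⊆ BPP, *minimum cost subset $k$-connectivity with costs in $\{0,1\}$ and no degree bounds has no polynomial time $n^{1/2-\epsilon}$-approximation for any $\epsilon>0$.*

Both theorems rest on a fact about random automata. An *automaton* of length $m$ on $F$ states consists of permutations $\pi_{t,c}$ of $\mathbb Z_F$, for $1\le t\le m$ and $c\in\{0,1\}$. In a *random* automaton these are uniform and independent. A word $w\in\{0,1\}^m$ visits the states
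$$a_0(w)=0,\qquad a_t(w)=\pi_{t,w_t}(a_{t-1}(w)).$$
The *width* of a family $\Gamma$ of words is $\max_t|a_t(\Gamma)|$.

**THEOREM 1.4.** *Fix $C>0$, $0<r<1$ and $\theta>r(C+1)/(1+r)$. Let $F\to\infty$ and $m=F^{o(1)}$. Let $W\subseteq\{0,1\}^m$, with $|W|\le 2F^C$, be chosen before the random automaton. For large $F$, with probability at least $1-2/F$, every $\Gamma\subseteq W$ of width at most $F^r$ has $|\Gamma|\le F^\theta$.*

The important point is that $\theta<C/2$ is allowed once $C>2r/(1-r)$, however close $r$ is to $1$.

### 1.3 Techniques and Overview

We attach a random automaton to each terminal. The terminals form two groups. Connecting terminals from different groups requires a path that spells a word and runs both of their automata on it. Along the way, the path checks that the word consists of many assignments, each satisfying a randomly chosen clause. A solution must buy edges for each state that it uses in each automaton.

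If $\varphi$ is satisfiable, one word serves all pairs. Each automaton then needs only one of its $F$ states at each time.

Now suppose that a solution buys only $F^r$ states at each time. By Theorem 1.4, each automaton admits far fewer than $F^{C/2}$ words from a fixed set of $F^C$ words. Two independent automata therefore rarely share a word, unless that word belongs to a global list of polynomial size. If $\varphi$ is unsatisfiable, no such list survives the clause checks.

We encode all this on about $F^2$ vertices. For this we use the dense graphs with large induced matchings of Alon, Moitra and Sudakov [2], padding by common neighbors [11], and the passage from directed to undirected graphs of Lando and Nutov [13].

Section 2 gives the reduction, assuming Theorem 1.4. Section 3 proves that theorem. Its square-root form was suggested by Haagerup's inequality for free groups [10], which the proof does not use. Logarithms are to base 2 unless indicated otherwise.

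## 2. SUBSET CONNECTIVITY WITH DEGREE CONSTRAINTS

### 2.1 Two-Key Programs

A *two-key program* has a state set $Q$, a start state, disjoint sets of *keys* $\mathcal K_1,\mathcal K_2$ for two players, and a sequence of $N$ steps. There are three kinds of steps.

- A *free step* is a relation on $Q$.
- A *move* of player $i$ specifies a permutation of $Q$ for each key in $\mathcal K_i$.
- A *test* of player $i$ leaves the state unchanged.

A *run* for $(\kappa_1,\kappa_2)\in\mathcal K_1\times\mathcal K_2$ is a sequence $q_0,\dots,q_N$ that begins at the start state and obeys each step under these keys.

A *permit* is a triple $(j,\kappa,q)$, where step $j$ is a test, $\kappa$ is a key of its player, and $q\in Q$. A set $S$ of permits is *feasible* if every pair $(\kappa_1,\kappa_2)$ has a run with $(j,\kappa_i,q_j)\in S$ at every test $j$ of either player $i$. The *load* of $S$ is
$$\max_{j,q}\,|\{\kappa:(j,\kappa,q)\in S\}|.$$

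We assume that $\varphi$ has $\ell\ge2$ variables and at most $\ell$ clauses.

**THEOREM 2.1.** *For every $\eta\in(0,1)$ there is a constant $c$ with the following property. Given $\varphi$ and a power of two $F\ge\ell^c$, one can sample in time polynomial in $F$ a program with $|Q|=8F^2$, $|\mathcal K_1|=|\mathcal K_2|=F^2$ and $N\le F^\eta$, such that with probability at least $2/3$:*

*(a) if $\varphi$ is satisfiable, some feasible set has load at most $2F$;*

*(b) otherwise, every feasible set has at least $F^{4-\eta}$ permits.*

We first derive Theorems 1.1 and 1.3 from this statement. Its proof is in Section 2.3.

### 2.2 From Programs to Graphs

We begin with an acyclic digraph $D$. Each vertex of $D$ is either *plain* or a *switch* belonging to one player. A switch has exactly one in-neighbor and one out-neighbor, both plain. Each key *opens* some switches of its player and leaves the others *closed*. Let $D(\kappa_1,\kappa_2)$ be the subgraph induced by the plain vertices and the switches opened by these two keys.

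We use the Beneš network [5]. For $P$ a power of two, this is an acyclic digraph of size $O(P\log P)$ with $P$ inputs and $P$ outputs. Every bijection from inputs to outputs is realized by vertex-disjoint paths, which can be found in polynomial time. Subdivide each arc by a switch. A key can then *route* any injection from a subset of the inputs to the outputs, by opening only the switches on the corresponding paths.

The digraph $D$ contains plain copies $Q_0,\dots,Q_N$ of $Q$. Its source $\alpha$ is the start state in $Q_0$. Its sink $\omega$ is a plain vertex with an arc from every vertex of $Q_N$. Step $j$ is placed between $Q_{j-1}$ and $Q_j$. A free step is represented by the arcs of its relation. A move is represented by a Beneš network in which each key routes its permutation.

For a test we use a variant of the geometric construction in [2]. Fix an integer $d>4/\eta$ and put $p=\lceil(8F^2)^{1/d}\rceil$. Identify $Q$, and also the key set of the player, with subsets of $\{1,\dots,p\}^d$. Create plain *left* and *right* vertices
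$$Q\times\{0,\dots,dp^2\}\qquad\text{and}\qquad\{-p,\dots,2p\}^d\times\{0,\dots,dp^2\}.$$
For every permit $(j,\kappa,q)$, add the *permit arc*
$$(q,\lambda)\to(2\kappa-q,\lambda),\qquad\lambda=\|q-\kappa\|_2^2 .$$
Distinct permits give distinct arcs.

Add one Beneš network from $Q_{j-1}$ to the left vertices and another from the right vertices to $Q_j$, with dummy inputs and outputs as needed. For every $q$, key $\kappa$ routes $q\in Q_{j-1}$ to the tail of the arc of $(j,\kappa,q)$. It routes the head of that arc to $q\in Q_j$.

**LEMMA 2.2.** *The $\alpha$–$\omega$ paths of $D(\kappa_1,\kappa_2)$ correspond to the runs for $(\kappa_1,\kappa_2)$. The permit arcs on a path are exactly those of the permits needed by its run.*

PROOF. Only tests need an argument. Under key $\kappa$, a path entering at $q$ reaches $(q,\lambda)$ with $\lambda=\|q-\kappa\|^2$. It then takes a permit arc to some $(x,\lambda)$, and every such arc has $\|q-x\|=2\sqrt\lambda$. The path can continue only if $\kappa$ routes $(x,\lambda)$, which requires $\|x-\kappa\|=\sqrt\lambda$. Equality holds in the triangle inequality, so $\kappa$ is the midpoint of $q$ and $x$. Thus the path uses the arc of $(j,\kappa,q)$ and leaves at $q$. ∎

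We now define the undirected graph $G$. Each vertex $v$ of $D$ gives vertices $v^-$ and $v^+$ joined by an edge, except that $\alpha$ gives only $\alpha^+$ and $\omega$ gives only $\omega^-$. Each arc $uv$ gives an edge $u^+v^-$.

The set $T$ has a terminal $s_\kappa$ for each $\kappa\in\mathcal K_1$ and a terminal $t_\kappa$ for each $\kappa\in\mathcal K_2$. We make $T$ a clique and add the following edges, whenever the indicated vertex exists.

| Vertex $v$ of $D$ | $s_\kappa$ is adjacent to | $t_\kappa$ is adjacent to |
|---|---|---|
| plain | $v^+$ | $v^-$ |
| switch of player 1 | $v^+$ if $\kappa$ opens $v$, otherwise $v^-$ | $v^-$ |
| switch of player 2 | $v^+$ | $v^-$ if $\kappa$ opens $v$, otherwise $v^+$ |

Next add two padding sets, each of $|V(D)|-1$ vertices. Join the first completely to the terminals $s_\kappa$ and the second to the terminals $t_\kappa$.

Let $U=\{v^+:v\text{ is a left vertex of a test}\}$. For each $v^+\in U$, create a new neighbor $v^*$ and move all edges between $v^+$ and the terminals to $v^*$. Now $v^+$ is incident only with $v^+v^*$, $v^+v^-$ and the edges of permit arcs. Set
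$$k=|T|+|V(D)|-2 .$$

**LEMMA 2.3.** *For a set $S$ of permits, let $G_S$ be obtained from $G$ by deleting the edges of all permits outside $S$. Then $T$ is $k$-connected in $G_S$ if and only if $S$ is feasible.*

PROOF. Two terminals of the same player have $|T|-1$ paths in the clique and $|V(D)|-1$ paths through a padding set. So consider $s=s_{\kappa_1}$ and $t=t_{\kappa_2}$, and put $D'=D(\kappa_1,\kappa_2)$.

Delete the edge $st$, the other terminals, and the common neighbor of $s$ and $t$ given by each closed switch. Each deletion lowers the $s$–$t$ connectivity by exactly one. The padding vertices and the remaining halves of closed switches now have degree one, so we delete them as well. Each $v^*$ merely subdivides an edge from $s$ to $v^+$.

The remaining requirement is $|V(D')|-1$. The neighbors of $s$ are now the vertices $v^+$ with $v\in V(D')\setminus\{\omega\}$. The neighbors of $t$ are the vertices $v^-$ with $v\in V(D')\setminus\{\alpha\}$. The requirement is therefore met exactly when these two sets have a perfect matching.

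An $\alpha$–$\omega$ path in $D'$ whose permits lie in $S$ gives such a matching: use its arcs, and use $v^+v^-$ for every vertex off the path. Conversely, start at $\alpha$ and follow a perfect matching. If $u^+$ is matched to $v^-$ with $u\ne v$ and $v\neq\omega$, then $v^+$ must also be matched along an arc. Since $D$ is acyclic, we reach $\omega$. Lemma 2.2 completes the proof. ∎

**Proof of Theorems 1.1 and 1.3.** Assume $\epsilon<1$ and take $\eta=\epsilon/3$. Let $F$ be the least power of two that is at least $\ell^c$ and at least a sufficiently large constant.

Each step of the program gives $O(F^{2+4/d}\log F)$ vertices. Hence
$$16F^2\le n\le F^{2+2\eta},\qquad k=\Theta(n).$$

In case (a) of Theorem 2.1, take $S$ of load at most $2F$. Every vertex of $U$ has degree at most $2F+2\le\sqrt n$ in $G_S$.

In case (b), Lemma 2.3 shows that any subgraph in which $T$ is $k$-connected has at least $F^{4-\eta}$ permit edges. Each of these meets $U$. So some vertex of $U$ has degree at least
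$$F^{4-\eta}/n\ \ge\ n^{1-5\eta/2}\ >\ n^{1-\epsilon}.$$

For Theorem 1.3, give cost one to the permit edges and cost zero to the rest. The optimum in case (a) is at most $N|Q|\cdot2F\le16F^{3+\eta}$. The gap is thus at least $F^{1-2\eta}/16>n^{1/2-\epsilon}$. ∎

### 2.3 Proof of Theorem 2.1

We show that the construction succeeds with probability $1-o(1)$, and has $N=F^{o(1)}$, along every sequence of inputs with $F\to\infty$ and $\ell=F^{o(1)}$. This suffices. If no constant $c$ worked, counterexamples for $c=1,2,\dots$ would form such a sequence.

Put $r=1-\eta/2$. Fix $C>2r/(1-r)$, and fix $\theta$ with
$$\frac{r(C+1)}{1+r}<\theta<\frac C2 .$$
Let $L=\lceil\ell(C+1)\ln F\rceil$, $m=\ell L$ and $R=3\log F$.

A key consists of three items:

- an automaton of length $m$ on $F$ states;
- *masks* $z_1,\dots,z_R\in\mathbb Z_F$;
- a sequence of $L$ clauses of $\varphi$.

Let $\Omega$ be the set of all possible keys, so $\log|\Omega|=F^{1+o(1)}$. Each player receives $F^2$ independent uniform samples from $\Omega$. Repeated samples count as different keys.

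We read a word of length $m$ as $L$ consecutive assignments. The word *passes* a key if its $i$th assignment satisfies the key's $i$th clause for every $i$. If $\varphi$ is unsatisfiable, a fixed word passes a uniform key with probability at most
$$(1-1/\ell)^L\le F^{-C-1}.\tag{1}$$

The program is given in Figure 1. Its states are $(a,b,x,y)\in\mathbb Z_F^2\times\{0,1\}\times\mathbb Z_4$, initially all zero. Primes refer to the key of player 2.

> For $t=1,\dots,m$:
>
> 1. (Free step.) Replace $x$ by either bit.
> 2. Player 1 replaces $a$ by $\pi_{t,x}(a)$. It also adds to $y$ the number of literals of its current clause made true by giving the current variable the value $x$.
> 3. Player 2 replaces $b$ by $\pi'_{t,x}(b)$.
> 4. For $i=1,\dots,R$:
>    - Player 2 adds $z'_i$ to $b$; player 1 tests; player 2 subtracts $z'_i$.
>    - Player 1 adds $z_i$ to $a$; player 2 tests; player 1 subtracts $z_i$.
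> 5. (Free step, when $\ell$ divides $t$.) Require $y\ne0$, and reset $y$ to $0$.

**Figure 1: The two-key program.**

There are $O(mR)=F^{o(1)}$ steps. The runs for $(\kappa_1,\kappa_2)$ correspond to the words that pass $\kappa_1$.

**The satisfiable case.** Let $w$ repeat a satisfying assignment $L$ times. For each test at time $t$ and each key $\kappa$ of its player, take the permits in which that player's register ($a$ or $b$) equals $a_t(w)$, computed in the automaton of $\kappa$. This set is feasible.

For $t\ge1$, the state $a_t(w)$ is uniform, and it is independent across keys. By Chernoff's bound, with probability $1-o(1)$ no value is taken by more than $2F$ keys of a player at any time. This proves (a).

**The unsatisfiable case.** Consider the following *list game*. The players receive independent uniform keys $\kappa_1,\kappa_2\in\Omega$. Each, seeing only its own key, answers with lists $I_1,\dots,I_m\subseteq\mathbb Z_F$ of size at most $F^r$. They win if some word passes $\kappa_1$ and, in each player's automaton, stays within that player's lists. The *value* of the game is the best winning probability.

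**LEMMA 2.4.** *The list game has value $o(1)$.*

PROOF. Fix the strategies, and choose a winning word $X$ for each winning pair of keys. Call a string *popular* if, with probability at least $F^{-C}$, the players win and $X$ begins with it. We may assume that the empty string is popular.

There are at most $F^C$ popular strings of each length. By (1), the probability of winning with a popular $X$ is at most $1/F$.

Otherwise $X$ has a shortest unpopular prefix. Let $W_t$ be the set of unpopular strings of length $t$ that extend a popular string by one bit. Then $|W_t|\le2F^C$. This set depends on the strategies but not on the keys drawn.

Fix $t$. Let $\Gamma_i(\kappa)$ consist of the strings in $W_t$ that stay within the lists answered by player $i$ on key $\kappa$. It has width at most $F^r$. Call $\kappa$ *good* for player $i$ if $|\Gamma_i(\kappa)|\le F^\theta$. By Theorem 1.4, a key is good with probability at least $1-2/F$.

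Put $\rho_i(w)=\Pr[\kappa\text{ is good and }w\in\Gamma_i(\kappa)]$, so that $\sum_w\rho_i(w)\le F^\theta$. The probability that both keys are good and $X$ begins with a given $w\in W_t$ is at most
$$\min\{F^{-C},\ \rho_1(w)\rho_2(w)\}\ \le\ F^{-C/2}\,\frac{\rho_1(w)+\rho_2(w)}2 .$$
Summing over $w$ and $t$, the value is at most $1/F+m(4/F+F^{\theta-C/2})=o(1)$. ∎

We next restrict the game to the sampled keys. The argument is the usual one for sampling dense constraint systems; compare [9, 1].

**LEMMA 2.5.** *With probability $1-o(1)$, the list game on $\mathcal K_1\times\mathcal K_2$ has value at most $1/2$.*

PROOF. Let $\mathcal A$ be the set of answers, so $\log|\mathcal A|=F^{r+o(1)}$. Suppose that one player has a fixed question set $\mathcal X$ with $\log|\mathcal X|\le F^{1+o(1)}$. We show that replacing the other player's question set $\Omega$ by $F^2$ samples raises the value by at most $0.15$, with probability $1-o(1)$. Two applications, together with Lemma 2.4, prove the lemma.

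Let $\nu$ be an integer that is a sufficiently large constant multiple of $\log(F^2|\mathcal A|)$. For each $\nu$-tuple of pairs from $\mathcal X\times\mathcal A$, fix a strategy on $\Omega$ that is a best response to this tuple. The number of these strategies is at most
$$(|\mathcal X||\mathcal A|)^\nu\le\exp(F^{1+r+o(1)})=\exp(o(F^2)).$$
Apply Hoeffding's inequality and a union bound. With probability $1-o(1)$, the samples estimate within $0.05$ the winning probability of each such strategy against each pair in $\mathcal X\times\mathcal A$.

Now take strategies of value $V$ in the sampled game. By Hoeffding's inequality again, there are $\nu$ questions from $\mathcal X$ which, with their answers, estimate within $0.05$ the winning probability of every answer to every sampled key. Replace the strategy on the samples by the best response to this tuple. The value is then at least $V-0.1$ on the samples, and hence at least $V-0.15$ on $\Omega$. ∎

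It remains to turn permits into lists. Record a permit of a given key as $(t,i,u,u')$, where $(t,i)$ identifies the test, $u$ is the testing player's register, and $u'$ is the other register. Call a set $\Sigma$ of records *small* if $|\Sigma|\le20F^{2-\eta}$. Define
$$I_t(\Sigma)=\{u:\text{ for some } i,\ (t,i,u,u')\in\Sigma\text{ for at least }F/2\text{ values of }u'\}.$$
For small $\Sigma$ we have $|I_t(\Sigma)|\le40F^{1-\eta}\le F^r$.

A key with masks $z_1,\dots,z_R$ *fools* $\Sigma$ if there are $t$, $u\notin I_t(\Sigma)$ and $u'$ such that $(t,i,u,u'+z_i)\in\Sigma$ for every $i$. A uniform key does this with probability at most $mF^22^{-R}=o(1)$.

There are only $\exp(F^{2-\eta+o(1)})$ small sets. By Hoeffding's inequality, with probability $1-o(1)$ each of them is fooled by at most a $1/20$ fraction of either player's keys.

Suppose now that a feasible set has fewer than $F^{4-\eta}$ permits. Then at most a $1/20$ fraction of either player's keys have a record set that is not small. Let each remaining key answer with the lists $I_t$ of its record set.

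For at least $4/5$ of the pairs, both record sets are small and neither is fooled by the opposite key. For such a pair, the word of a permitted run stays within both players' lists, so the players win. This contradicts Lemma 2.5 and proves (b). ∎

**Remark 1.** The non-uniform bounds are essential in these instances, since each vertex of $T$ needs degree $k=\Theta(n)$. For arbitrary bounds $B_v\ge1$, a gap remains between our $n^{1/2-\epsilon}$ and the trivial factor $n$.

**Remark 2.** We do not know how to derandomize the reduction. Our assumption NP ⊄ BPP is not known to be comparable with the assumption of [14].

## 3. NARROW FAMILIES IN A RANDOM AUTOMATON

This section proves Theorem 1.4. Fix an integer $K$ and a number $\delta\in(0,1)$ such that
$$K\ge2C+2,\qquad K(1-r)>C+1,\qquad r(C+1+\delta)<(1+r)\theta .$$
We first establish two properties of a random automaton. The rest of the argument holds for any automaton with these properties.

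### 3.1 Merges and Bottlenecks

Two words $w,w'$ *merge* at time $t$ if $a_t(w)=a_t(w')$ although $(a_{t-1}(w),w_t)\ne(a_{t-1}(w'),w'_t)$.

**LEMMA 3.1.** *For large $F$, with probability at least $1-1/F$, every two words of $W$ merge fewer than $K$ times.*

PROOF. Given the earlier permutations, a merge at time $t$ has probability at most $1/F$. The failure probability is thus at most $|W|^2m^KF^{-K}\le F^{-2+o(1)}$. ∎

The next lemma says that each time a well-spread family contracts into $\lambda$ states, it loses a factor $\lambda/F$. These losses multiply, even though the family may be chosen after seeing the whole automaton. The proof treats the sets of states as short advice about a random permutation, in the spirit of Yao [17]. The advice is revealed in increasing order of size.

**LEMMA 3.2.** *For large $F$, the following holds with probability at least $1-1/F$. Let $\emptyset\neq\Gamma\subseteq W$, let $1\le j\le K$, and let $p_1<v_1<\dots<p_j<v_j$ be times. Put $\lambda_0=1$ and $\lambda_i=|a_{v_i}(\Gamma)|$. Suppose that, for every $i$, each state at time $p_i$ is visited by at most a fraction*
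$$\frac1{\max(\lambda_{i-1},\lambda_i)\log^2F}$$
*of $\Gamma$. Then*
$$|\Gamma|\le F^{C+\delta}\prod_{i=1}^j\frac{\lambda_i}F .$$

PROOF. Suppose that the failure probability exceeds $1/F$. Choose a violating family $\Gamma(\mathbf s)$, with its times, for each failing automaton $\mathbf s$. Round each $\lambda_i$ up to a power of two $\Lambda_i$.

There are $F^{o(1)}$ possibilities for $j$, the times and the $\Lambda_i$. These data are therefore constant on a set $\mathcal B$ of failing automata of probability at least $F^{-2}$.

Choose $\mathbf s$ uniformly from $\mathcal B$, and then $X$ uniformly from $\Gamma(\mathbf s)$. Put $A_0=0$, $A_i=a_{v_i}(X)$ and $J_i=a_{v_i}(\Gamma(\mathbf s))$. Let $\Pi_i$ be the pair of permutations at time $p_i+1$.

We follow a conditional entropy $H(Z\mid Y)$. Initially $Z=(X,A_0)$, and $Y$ consists of all permutations outside $\Pi_1,\dots,\Pi_j$. The entropy is then at most $\log|W|$. Process the indices $i$ in nondecreasing order of $\Lambda_i$, as follows.

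1. Add $J_i$ to $Y$ and $A_i$ to $Z$. This raises the entropy by at most $\log\Lambda_i$.
2. Add to $Y$, one at a time, each unrevealed $\Pi_{i'}$ for which $A_{i'-1}$ and $A_{i'}$ are now both in $Z$.

We claim that each addition in step 2 lowers the entropy by at least $\log F-O(1)$.

Write $\Pi=\Pi_{i'}$ and $\Lambda=\Lambda_i$. By the order of processing, $\Lambda\le2\max(\lambda_{i'-1},\lambda_{i'})$, and every set $J$ already in $Y$ has size at most $\Lambda$. These sets have total entropy $O(\Lambda\log F)$.

Since $\Pr[\mathcal B]\ge F^{-2}$, the entropy of $\Pi$ given all the other permutations is at least $2\log F!-2\log F$. Therefore
$$H(\Pi\mid Y)\ge2\log F!-O(\Lambda\log F).\tag{2}$$

The pair $(Z,Y)$ determines one entry of $\Pi$. Indeed, running forward from $A_{i'-1}$ gives the state of $X$ at time $p_{i'}$. Running backward from $A_{i'}$ gives its state at time $p_{i'}+1$. Both computations use only permutations that were in $Y$ initially.

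Draw $\nu=\Lambda\lceil\log F\rceil$ copies $Z^1,\dots,Z^\nu$ of $Z$, independently given $(Y,\Pi)$. Given $\mathbf s$, each value of $a_{p_{i'}}(X)$ has probability at most $2/(\Lambda\log^2F)$. The same bound holds given $(Y,\Pi)$, which is a function of $\mathbf s$. The copies thus determine at least $\nu(1-O(1/\log F))$ distinct entries in expectation.

Prescribing $b$ entries of a permutation divides the number of possibilities by $F(F-1)\cdots(F-b+1)\ge(F/e)^b$. Hence
$$H(\Pi\mid Y,Z^1,\dots,Z^\nu)\le2\log F!-\nu(\log F-O(1)).$$
By conditional independence and (2),
$$\nu\, I(Z;\Pi\mid Y)\ \ge\ I(Z^1,\dots,Z^\nu;\Pi\mid Y)\ \ge\ \nu(\log F-O(1)).$$
This proves the claim.

At the end, $Y$ and $\mathbf s$ determine each other, so $H(Z\mid Y)=\mathbb E\log|\Gamma(\mathbf s)|$. We conclude that
$$\mathbb E\log|\Gamma(\mathbf s)|\le\log|W|+\sum_{i=1}^j\log(\Lambda_i/F)+O(1).$$
For large $F$ this contradicts the choice of the families $\Gamma(\mathbf s)$. ∎

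### 3.2 Drops and Rises

Suppose that Theorem 1.4 fails. Then there is a sequence, with $F\to\infty$, of automata satisfying the conclusions of Lemmas 3.1 and 3.2, each with a family in $W$ of width at most $F^r$ and size greater than $F^\theta$. All families below are subfamilies of these.

Sets and times now vary along this sequence. Write $\langle S\rangle=\lim\log_F|S|$. The argument uses only finitely many such quantities, so we pass to subsequences on which they converge. The *loss* of a subfamily $\Gamma'\subseteq\Gamma$ is $\langle\Gamma\rangle-\langle\Gamma'\rangle$.

For a family $\Gamma$ and a time $t$, define
$$
\begin{aligned}
f_t&=\langle\text{the set of length-}t\text{ prefixes of words in }\Gamma\rangle,\\
h_t&=\langle a_t(\Gamma)\rangle,\\
g_t&=\langle\Gamma\rangle-\langle\text{a largest fiber of }a_t\text{ on }\Gamma\rangle .
\end{aligned}
$$
Thus $0\le g_t\le h_t\le r$.

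A time $p$ *dominates* a time $v$ if the *margin* $g_p-h_v$ is positive. Such a pair is a *drop* if $p<v$ and a *rise* if $v<p$. Passing to a subfamily reduces a margin by at most the loss.

A *zigzag* is a sequence $p_1<v_1<\dots<p_j<v_j$ in which each $p_i$ dominates its neighbors. For $j\le K$, Lemma 3.2 gives
$$\langle\Gamma\rangle+\sum_{i=1}^j(1-h_{v_i})\le C+\delta.\tag{3}$$
This is impossible for $j=K$, because $K(1-r)>C+1$. So every zigzag has $j<K$ and satisfies (3).

**CLAIM 3.3.** *No family has $2K$ successive time intervals, with disjoint interiors, that contain alternately a drop and a rise, starting with a drop.*

PROOF. From each drop and the following rise, keep the dominated time with the smaller $h$. From each rise and the following drop, keep the dominating time with the larger $g$. Together with the dominating time of the first drop, these form a zigzag with $j=K$. ∎

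A map on $\Gamma$ is *regular* if the sizes of its nonempty fibers differ by a factor $F^{o(1)}$. Passing to regular subsets is a standard device; see [3].

**LEMMA 3.4.** *Given $\Gamma$, a constant $E>0$ and a bounded number of times, there is a subfamily of loss zero with the following properties. There are times $0=t_0<\dots<t_M=m$, including the given ones, with $M$ bounded and $f_{t_i}-f_{t_{i-1}}\le E$. The length-$t_i$ prefix maps, the maps $a_{t_i}$, and the maps $(a_{t_{i-1}},a_{t_i})$ are all regular.*

PROOF. For each positive integer $i$ with $iE<\langle\Gamma\rangle$, let $\tau_i(w)$ be the first time at which the prefix of $w$ is shared by at most $|\Gamma|F^{-iE}$ words of $\Gamma$. Keep the words with the most frequent sequence $(\tau_i(w))_i$. This costs a factor $m^{O(1)}$. Call the resulting family $\Gamma_1$.

At time $\tau_i$, the family $\Gamma_1$ has at most $2F^{iE}$ prefixes, each shared by at most $|\Gamma|F^{-iE}$ words. Hence $f_{\tau_i}=iE$ in every subfamily of $\Gamma_1$ of loss zero. Take the times $\tau_i$, the given times, $0$ and $m$.

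Let $b$ be the number of maps to be made regular. Group the words by the dyadic ranges of the sizes of their $b$ fibers in $\Gamma_1$. A largest group has size $\gamma|\Gamma_1|$, with $\gamma\ge(\log F)^{-O(1)}$. The fibers of the $i$th map that meet this group have sizes in some range $[d_i,2d_i)$, so there are at most $|\Gamma_1|/d_i$ of them.

Within this group, repeatedly delete any fiber of the $i$th map, for any $i$, that has fewer than $\gamma d_i/(2b)$ remaining words. At most half of the group is deleted, and all the maps are regular on what remains. ∎

We call these times a *grid of mesh $E$*, and the intervals between them *blocks*. At grid times $g=h$. Each prefix has at most $F^{E+o(1)}$ extensions across the next block.

The *excess* of an interval $[t,t']$ is
$$f_{t'}-f_t-\max(0,\ h_{t'}-h_t).$$
It measures the growth in the number of prefixes that is not matched by growth in the number of states. Such growth need not produce a visible bottleneck. The next lemma shows that we can create one at arbitrarily small loss.

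**LEMMA 3.5.** *Let $\sigma>0$, and suppose that $[t,t']$ has excess at least $\sigma$ in every subfamily of $\Gamma$ of loss zero. For every $\xi>0$, some subfamily of loss less than $\xi$ has a drop in $[t,t']$. The same holds for a rise.*

PROOF. Choose $E>0$ with $E/\xi+(1+1/\xi)KE<\sigma$. Apply Lemma 3.4 with the given times $t,t'$, and call the resulting family $\Gamma$ again. Consider the blocks inside $[t,t']$.

For block $i$, let $\Delta_i$ be the change in $h$ across it, and let $e_i=\langle(a_{t_{i-1}},a_{t_i})(\Gamma)\rangle$. If the ends of some block already form the required drop or rise, we are done. Otherwise $h$ is monotone on this part of the grid, so
$$\sum_i\max(0,\Delta_i)=\max(0,h_{t'}-h_t),\qquad\sum_i|\Delta_i|\le1 .$$
Call block $i$ *steep* if $|\Delta_i|\ge\xi$. There are at most $1/\xi$ steep blocks.

We claim that some block that is not steep satisfies
$$e_i>\max(h_{t_{i-1}},h_{t_i}).\tag{4}$$

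Suppose not. By regularity, in each such block a state has at most $F^{\max(0,\Delta_i)+o(1)}$ successors. We count the extensions of a length-$t$ prefix to length $t'$.

Each steep block contributes at most $E$ to the exponent. Now consider a maximal run of blocks that are not steep, and fix the prefix before it. The number of state sequences at its grid times has exponent at most $\sum\max(0,\Delta_i)$, summed over the run.

Two extensions with the same state sequence merge in every block in which they differ. By Lemma 3.1, they differ in fewer than $K$ blocks. Fix one of them. Any other is specified by naming the blocks in which it differs and choosing their contents in order. Each state sequence therefore has at most $F^{KE+o(1)}$ extensions.

There are at most $1+1/\xi$ runs. Altogether,
$$f_{t'}-f_t\le\max(0,h_{t'}-h_t)+E/\xi+(1+1/\xi)KE ,$$
which contradicts the assumption on the excess. This proves the claim.

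Take a block that is not steep and satisfies (4). Name its ends $p$ and $v$, with $p<v$ if we want a drop and $v<p$ if we want a rise. We can choose $u$ with
$$\max(0,h_v-h_p)<u<\min(\xi,\ e_i-h_p).$$
Note that $u<h_v$, because $e_i\le h_p+h_v$.

Keep each state at time $v$ independently with probability $F^{-u}$, and keep the words that visit a kept state. Before this selection, each state at time $p$ was paired with $F^{e_i-h_p+o(1)}$ states at time $v$. By Chernoff's bound, there is an outcome in which $F^{h_v-u+o(1)}$ states are kept and each state at time $p$ retains at most $F^{e_i-h_p-u+o(1)}$ partners.

By regularity, the loss is $u$. Each fiber of $a_p$ now has exponent at most
$$(\langle\Gamma\rangle-e_i)+(e_i-h_p-u)=(\langle\Gamma\rangle-u)-h_p .$$
So the new value of $g_p$ is at least the old value of $h_p$. The new value of $h_v$ is $h_v-u$, which is smaller. Thus $p$ dominates $v$. ∎

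### 3.3 Proof of Theorem 1.4

Choose $E>0$ so that
$$r(C+1+\delta)+2KE<(1+r)\theta .\tag{5}$$
Apply Lemma 3.4 to the supposed counterexample. We obtain a family $\Gamma$ with $\langle\Gamma\rangle\ge\theta$ and a grid of mesh $E$.

We first show that fewer than $2K$ blocks have positive excess. By regularity, passing to a subfamily of total loss $\xi$ reduces each of $f$ and $h$ at a grid time by an amount between $0$ and $\xi$. It therefore reduces the excess of a block by at most $2\xi$.

Suppose that $2K$ blocks have positive excess. Apply Lemma 3.5 to them in turn, asking alternately for a drop and a rise. At each application, take the loss smaller than all the current margins of the pairs already created. Also keep the total loss below half the least of the $2K$ original excesses. Every application is then valid, and the final family contradicts Claim 3.3.

Let $\mathsf{Up}$ and $\mathsf{Down}$ be the total increase and the total decrease of $h$ along the grid. Since $h_0=0$ and $h_m\le r$, we have $\mathsf{Up}\le\mathsf{Down}+r$. Each block of positive excess increases $f$ by at most $E$. Hence
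$$\langle\Gamma\rangle=f_m\le\mathsf{Up}+2KE\le\mathsf{Down}+r+2KE.\tag{6}$$

Discard the grid times at which $h$ repeats its previous value. Let the maximal decreasing stretches of what remains run from $p_i$ to $v_i$. Since $g=h$ on the grid, these times form a zigzag. By (3),
$$\mathsf{Down}=\sum_i(h_{p_i}-h_{v_i})\le r\sum_i(1-h_{v_i})\le r\,(C+\delta-\langle\Gamma\rangle).$$
This also holds if there is no decreasing stretch, because $\langle\Gamma\rangle\le C$.

Combining this with (6) and (5) gives
$$(1+r)\langle\Gamma\rangle\le r(C+1+\delta)+2KE<(1+r)\theta ,$$
which contradicts $\langle\Gamma\rangle\ge\theta$. ∎
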